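\documentclass[peerreview]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Optimal Dispersion and Scaling Exponent of Successively Decoded Polar Schemes with Large Binary Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polar codes with $\ell\times\ell$ binary kernels, with or without binary outer codes, are analyzed under successive decoding over binary memoryless symmetric (BMS) channels of capacity strictly between zero and one. As $\ell\to\infty$, the least dispersion attainable with one inner kernel is shown to approach $\kappa^2$ times the channel dispersion, where $\kappa=\int\sqrt{Q(z)Q(-z)}\,dz\approx1.6147$. Every further polarization step multiplies the gap to capacity by the same factor $\kappa$, up to an error that vanishes with $\ell$, whatever the length of the outer codes. It follows that, for any fixed block error probability below $1/2$, the best scaling exponent $\mu_\ell$ satisfies $1/\mu_\ell=1/2-\log_\ell\kappa+O(\ell^{-1/100})$. The smallest kernel attaining scaling exponent $2+\alpha$ has size $(1+o(1))\kappa^{2+4/\alpha}$ as $\alpha\to0$, and no finite size attains exponent $2$. The converse allows a different kernel at every node of the recursion. The achievable bound uses a single kernel for all nodes and all BMS channels, and almost every large invertible matrix will do.
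\end{abstract}

\section{Introduction}\label{sec:intro}

The polar transformation of Ar{\i}kan \cite{arikan} splits a coding problem into smaller ones that are solved one after another. In a concatenated polar scheme \cite{trifonov,mahdavifar}, an inner transformation of size $\ell$ creates binary sub-channels $W_1,\dots,W_\ell$ from a channel $W$. Each sub-channel carries an outer code of length $N_1$, and the outer codes are decoded successively. Goldin and Burshtein \cite{gb} observed that each outer code needs its own safety margin. The channel dispersion $V(W)$ \cite{strassen,ppv} is therefore replaced by
\begin{equation}\label{eq:VA}
V_A(W)\triangleq\frac1\ell\Big(\sum_{j=1}^{\ell}\sqrt{V(W_j)}\Big)^2,
\end{equation}
where $A$ is the inner transformation. They studied \eqref{eq:VA} for Ar{\i}kan's transformation. It is natural to ask how much of the loss is due to that choice, and how much is forced by successive decoding.

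The same question arises for polar codes without outer codes. Their gap to capacity at blocklength $N$ is measured by the scaling exponent $\mu$, the gap being about $N^{-1/\mu}$. The best codes have $\mu=2$. For the $2\times2$ kernel, bounds on $\mu$ were obtained in \cite{hau,gx,gb14,mhu}. Larger kernels \cite{ksu} do better. Pfister and Urbanke \cite{pu} showed that Reed--Solomon kernels approach $\mu=2$ on erasure channels with large alphabets. Fazeli, Hassani, Mondelli and Vardy \cite{fhmv} proved this for random binary kernels on the binary erasure channel (BEC). Guruswami, Riazanov and Ye \cite{gry} proved it for all BMS channels, and Wang and Duursma \cite{wd} for all discrete memoryless channels. The bounds in \cite{fhmv,gry,wd} lose at least a power of $\log\ell$ in each step. In addition, \cite{gry,wd} choose a new kernel for each sub-channel met in the recursion. To our knowledge, the only lower bound known for arbitrary kernels was $\mu\ge2$.

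In this work we show that both questions are answered by the constant
\[
\kappa\triangleq\int_{-\infty}^{\infty}\sqrt{Q(z)Q(-z)}\,dz\approx1.6147,
\]
where $Q$ is the Gaussian tail function. Consider binary linear kernels, binary outer codes, successive decoding, and a BMS channel with $0<I(W)<1$. We first prove that
\[
\lim_{\ell\to\infty}\min_A V_A(W)=\kappa^2V(W)\approx2.607\,V(W).
\]
Next fix a large $\ell$ and a block error probability below $1/2$. We prove that with $\lambda$ polarization steps, the least gap to capacity at a large blocklength $N=N_1\ell^\lambda$ lies between constant multiples of $(\kappa-\ell^{-1/100})^\lambda/\sqrt N$ and $(\kappa+\ell^{-1/100})^\lambda/\sqrt N$. For $N_1=1$ this gives the best scaling exponent of polar codes,
\[
\mu_\ell=2+\frac{4\ln\kappa+o(1)}{\ln\ell},
\]
and it determines the kernel size needed for exponent $2+\alpha$ to within a factor $1+o(1)$ as $\alpha\to0$. One kernel attains these bounds for all BMS channels. Only the outer codes, or the frozen set, depend on the channel.

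Both bounds follow a test function along the recursion, as in \cite{hau,mhu}. For the converse we show that no kernel, on any BMS channel, spreads the entropies further than a maximum distance separable kernel does on an erasure channel. This extends the comparison with the BEC used for $\ell=2$ in \cite{hau}. For the achievable bound, the main term of the test function is $\sqrt{V(W)}$, as \eqref{eq:VA} suggests. The integral $\kappa$ itself appears in the Gaussian approximation for Reed--Solomon kernels in \cite{pu}.

Section \ref{sec:back} defines the scheme and collects standard facts. Section \ref{sec:disp} treats one polarization step and determines the least dispersion. Section \ref{sec:gap} treats any number of steps and derives the scaling exponent. Section \ref{sec:comp} compares the formula with known kernels, and Section \ref{sec:conc} concludes.

\section{Background on Polar Codes}\label{sec:back}

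Logarithms are to base $2$, and $h_2$ is the binary entropy function. Unless stated otherwise, the constants $c,C>0$, the constants in $O(\cdot)$, and the meaning of ``sufficiently large $\ell$'' are absolute. In particular they do not depend on the channel.

\subsection{Channels}

Every BMS channel is equivalent to a mixture of binary symmetric channels \cite{ru}. We therefore describe $W$ by a pair $(S,\xi)$, independent of the input, consisting of a state and a noise bit. The input $x$ produces the output $(x\oplus\xi,S)$. Let $p=P(\xi=1|S)$. Adding a function of $S$ to $\xi$ gives an equivalent channel, with equivalent sub-channels, so we may assume $p\le1/2$ when convenient. Define $h=-\log P(\xi|S)$ and
\[
H=\E h,\qquad I=1-H,\qquad V=\operatorname{Var}h,\qquad v=H(1-H).
\]
Then $I$ is the capacity and $V$ is the dispersion. Also let $Z=\E\,2\sqrt{p(1-p)}$ and $\chi=\E(1-2p)^2$. The sum of $n$ independent copies of $h$ is denoted by $\Sigma_n$.

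\begin{lemma}\label{lem:basic}
For every BMS channel:
\begin{enumerate}
\item[(a)] $P(h>u)\le2^{1-u}$, $Z\le\sqrt H$ and $\chi\le2I$.
\item[(b)] $v\le V\le Cv\log(1/v)$.
\item[(c)] For $n,t\ge1$, $P\big(|\Sigma_n-nH|>C(\sqrt{nVt}+t^2+t\log n)\big)\le2^{-t}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:basic}. The inequality $v\le V$ says that the BEC has the least dispersion for its capacity; see \cite{extremes}. By (a), each moment of $h$ is bounded uniformly in $W$.

The \emph{back-off} of a code of length $n$ with $M$ codewords is $D=nI-\log M$. We use two standard one-shot bounds \cite{ppv}. For every $t>0$, the average error probability of any code satisfies
\begin{equation}\label{eq:conv}
P_e\ge P(\Sigma_n\ge nH+D+t)-2^{-t}.
\end{equation}
Indeed, on the event in \eqref{eq:conv} the noise word has conditional probability at most $M2^{-n-t}$, and the decoding regions contain $2^n$ words in total. Conversely, $k$ random parity checks give a linear code with
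\begin{equation}\label{eq:ach}
D\le k-nH,\qquad P_e\le P(\Sigma_n>k-t)+2^{-t},
\end{equation}
since at most $2^{k-t}$ noise words have conditional probability at least $2^{t-k}$.

\subsection{The concatenated scheme}

A \emph{kernel} is an invertible $\ell\times\ell$ binary matrix $A$. We let it map the channel inputs to the transform inputs, so the encoder applies $A^{-1}$. Take $\ell$ independent copies $(\bS,\bxi)$ of $(S,\xi)$. Let $(T_1,\dots,T_\ell)$ be the entries of $A\bxi$, and write $T^j=(T_1,\dots,T_j)$. The sub-channel $W_j$ has noise $T_j$ and state $(\bS,T^{j-1})$. It is equivalent to the usual synthetic channel. Its parameters are denoted by $h_j,H_j,I_j,V_j,v_j$. By the chain rule, $\sum_jH_j=\ell H$.

A \emph{scheme} of depth $0$ is any binary code of length $N_1$ with any decoder. A scheme of depth $\lambda$ for $W$ consists of a kernel $A$ and $\ell$ schemes of depth $\lambda-1$, one for each $W_j$, carrying independent messages. Their codewords are the rows of an array, and each column is multiplied by $A^{-1}$ and transmitted. The receiver multiplies each received column by $A$. It then runs the $\ell$ decoders in order, using its earlier decisions to compute the states.

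The blocklength is $N=N_1\ell^\lambda$, and the rate $R$ satisfies $I-R=D/N$. Different nodes of the recursion may use different kernels. For $N_1=1$ this is a polar code with successive cancellation (SC) decoding, whose complexity for fixed $\ell$ is $O(N\log N)$.

The decoder succeeds exactly when each component decoder succeeds given the true states. Hence
\begin{equation}\label{eq:rec}
D=\sum_jD_j,\qquad \max_jP_{e,j}\le P_e\le\sum_jP_{e,j}.
\end{equation}
Fix $A$ and $0<\epsilon<1/2$, let $\lambda=1$, and let $N_1\to\infty$. By \eqref{eq:conv}--\eqref{eq:rec} and the central limit theorem, the least back-off subject to $P_e\le\epsilon$ satisfies
\[
Q^{-1}(\epsilon)\sqrt{V_A(W)}-o(1)\le \frac{D}{\sqrt N}\le Q^{-1}(\epsilon/\ell)\sqrt{V_A(W)}+o(1).
\]
The ratio of the two coefficients tends to one as $\epsilon\to0$. So $V_A(W)$ is the dispersion of the scheme in the operational sense of \cite{ppv}.

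\section{Bounds on the dispersion}\label{sec:disp}

\subsection{Converse for all kernels}

We compare the entropies $H_j$ with two sequences. For $1\le j\le\ell$ let
\[
g_j=\int_{j-1}^{j}P(\Sigma_\ell>u)\,du,\qquad b_j=P(B_\ell\ge j),
\]
where $B_\ell$ is binomial with parameters $\ell$ and $H$. Their partial sums up to $k$ are $\E\min(\Sigma_\ell,k)$ and $\E\min(B_\ell,k)$. Note that $(b_j)$ is the sequence $(g_j)$ of the BEC with erasure probability $H$, whose dispersion is $v$. For $0<a\le1$ define the concave function
\[
\phi_a(y)=\min\Big\{\sqrt{y(1-y)},\ y(1-y)/\sqrt a\Big\},\qquad 0\le y\le1 .
\]
It satisfies $\phi_a(y)\ge y(1-y)$ and $\phi_a(y)\ge\sqrt{y(1-y)}-\sqrt a$.

\begin{lemma}\label{lem:major}
For every BMS channel, every kernel and every $0<a\le1$,
\[
\sum_j\phi_a(H_j)\ge\sum_j\phi_a(b_j)\qquad\text{and}\qquad
\sum_j\phi_a(H_j)\ge\sum_j\phi_a(g_j)-\frac4{\sqrt a}.
\]
\end{lemma}

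\begin{IEEEproof}
We first show that every $k\times\ell$ binary matrix $G$ satisfies
\begin{equation}\label{eq:maj}
H(G\bxi|\bS)\le F_\ell(k)\triangleq\E\min(B_\ell,k),\qquad
H(G\bxi|\bS)\le\E\min(\Sigma_\ell,k)+2 .
\end{equation}

The first bound is proved by induction on $\ell$. It is trivial if $\ell=0$ or $k=0$. If the last column of $G$ is zero, it follows from $F_{\ell-1}\le F_\ell$. Otherwise, row operations bring $G\bxi$ to the form $(\mathbf U,U'\oplus\xi_\ell)$, where $\mathbf U$ has $k-1$ bits and neither $\mathbf U$ nor $U'$ involves $\xi_\ell$. Let $x=H(\mathbf U|\bS)$ and $y=H(U'|\mathbf U,\bS)$. The convexity in Mrs.\ Gerber's lemma \cite{wz} gives
\[
h_2\big(p(1-p')+p'(1-p)\big)\le h_2(p)+h_2(p')-h_2(p)h_2(p').
\]
Averaging over the independent conditioning variables yields $H(U'\oplus\xi_\ell|\mathbf U,\bS)\le H+(1-H)y$. Therefore
\begin{align*}
H(G\bxi|\bS)&\le H\cdot(1+x)+(1-H)(x+y)\\
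&\le H\cdot\big(1+F_{\ell-1}(k-1)\big)+(1-H)F_{\ell-1}(k)=F_\ell(k).
\end{align*}

For the second bound let $L=-\log P(G\bxi|\bS)$. Then $L\le\Sigma_\ell$ and $P(L>k+u)\le2^{-u}$. Thus $\E L\le\E\min(\Sigma_\ell,k)+\E(L-k)^+$, and the last term is less than $2$.

For any set $J$ of indices, $\sum_{j\in J}H_j\le H((T_j)_{j\in J}|\bS)$. Apply \eqref{eq:maj} with $J=\{j:H_j>u\}$. For every $u\in[0,1]$ we obtain
\[
\sum_j(H_j-u)^+\le\sum_j(b_j-u)^+,\qquad \sum_j(H_j-u)^+\le\sum_j(g_j-u)^++2 .
\]
Also $\sum_jH_j=\sum_jb_j\ge\sum_jg_j$. Finally,
\[
\phi_a(y)=\int\big[y(1-u)-(y-u)^+\big]\,\nu(du),
\]
where $\nu=-\phi_a''$ is a positive measure on $(0,1)$ of mass $2/\sqrt a$. Integrating the inequalities above against $\nu$ proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:gauss}
For sufficiently large $\ell$, every BMS channel and every $0<a\le1$,
\begin{align}
\sum_j\sqrt{g_j(1-g_j)}&=\kappa\sqrt{\ell V}+O(\ell^{0.44}),\label{eq:g1}\\
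\sum_j\phi_a(g_j)&\ge(\kappa-C\sqrt a\log\ell)\sqrt{\ell V}-C\ell^{0.44}.\label{eq:g2}
\end{align}
\end{lemma}

The proof, an application of the Berry--Esseen theorem, is in Appendix \ref{app:gauss}.

\subsection{A kernel for all channels}

We now give conditions on a kernel that do not mention any channel. They are stated in terms of types, as in Csisz\'ar's universal linear codes \cite{csiszar}. Set
\begin{gather*}
q=\lceil\ell^{1/3}\rceil,\qquad K=(\ell+1)^{2q+2},\qquad m=\lceil4\log K\rceil=O(\ell^{1/3}\log\ell),\\
d=\lceil\log\ell\rceil,\qquad r=\lceil(d+1)\log(\ell+1)\rceil=O(\log^2\ell).
\end{gather*}
A pair $(\bc,\be)\in\{0,\dots,q\}^\ell\times\{0,1\}^\ell$ has one of at most $K$ joint types. Let $s(\bc,\be)$ be the logarithm of the number of words $\be'$ such that $(\bc,\be')$ has the same joint type as $(\bc,\be)$. It depends only on that type. Let $A_{[j]}$ consist of the first $j$ rows of $A$.

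Call $A$ \emph{good} if the following conditions hold. The first two are required for every joint type, with $(\bc,\be)$ uniform among the pairs of that type and $s=s(\bc,\be)$.
\begin{enumerate}
\item[(G1)] If $j=\lceil s\rceil+m\le\ell$, then with probability at least $1-1/K$ there is no $\be'\ne\be$ with $s(\bc,\be')\le s$ and $A_{[j]}\be'=A_{[j]}\be$.
\item[(G2)] If $j=\lfloor s\rfloor-m\ge1$, then $H(A_{[j]}\be\,|\,\bc)\ge j-1/K$.
\item[(G3)] The null space of $A_{[r]}$ and the row space of $A_{[\ell-r]}$ contain no nonzero word of weight at most $d$.
\end{enumerate}

\begin{lemma}\label{lem:exist}
A uniformly random kernel is good with probability $1-O(1/\ell)$.
\end{lemma}

\begin{IEEEproof}
A fixed nonzero word lies in the null space of $A_{[j]}$ with probability at most $2^{-j}$, and in its row space with probability at most $2^{j-\ell}$. Hence (G3) fails with probability at most $2(\ell+1)^d2^{-r}\le2/\ell$.

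In (G1) there are at most $K2^s$ competing words. The probability of the bad event, averaged over $A$, is therefore at most $K2^{-m}\le K^{-3}$.

In (G2), the collision probability of $A_{[j]}\be$ given $\bc$ has mean at most $2^{-s}+2^{-j}$. Entropy is at least minus the logarithm of the collision probability. So, as in privacy amplification \cite{bbcm}, the nonnegative quantity $j-H(A_{[j]}\be|\bc)$ has mean at most $\log(1+2^{-m})\le K^{-3}$.

By Markov's inequality and a union bound over types, (G1) or (G2) fails with probability at most $2/K$.
\end{IEEEproof}

\begin{lemma}\label{lem:good}
Let $\ell$ be sufficiently large and let $A$ be good. For every BMS channel, with $w=(\sqrt{\ell v}+\ell^{1/3})\log^2\ell$:
\begin{enumerate}
\item[(a)] If $|j-\ell H|>w$, then $v_j\le2^{-(\log^2\ell)/3}$.
\item[(b)] $\sum_j\sqrt{V_j}\le\kappa\sqrt{\ell V}+O(\ell^{0.46})$.
\item[(c)] If $v\le\ell^{-10}$, then $v_j\le2\ell v$ for all $j$, and $v_j\le v^{d/3}$ for all but $r$ indices.
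\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:good}. The reason for (b) is that $h_j$ is close to the indicator of the event $\{\Sigma_\ell\ge j\}$. Thus $W_j$ is nearly a BEC with erasure probability $g_j$, whatever the original channel.

\begin{theorem}\label{thm:disp}
For sufficiently large $\ell$ and every BMS channel $W$, every $\ell\times\ell$ kernel $A$ satisfies
\[
\sqrt{V_A(W)}\ge\kappa\sqrt{V(W)}-C\ell^{-0.02},
\]
and every good kernel satisfies
\[
\sqrt{V_A(W)}\le\kappa\sqrt{V(W)}+C\ell^{-0.02}.
\]
\end{theorem}

\begin{IEEEproof}
By Lemma \ref{lem:basic}(b), $\sqrt{V_j}\ge\phi_a(H_j)$. Take $a=\ell^{-0.06}$ in the second inequality of Lemma \ref{lem:major} and in \eqref{eq:g2}. Since $V\le C$, this gives $\sum_j\sqrt{V_j}\ge\kappa\sqrt{\ell V}-O(\ell^{0.48})$. The upper bound follows from Lemma \ref{lem:good}(b).
\end{IEEEproof}

\section{Bounds on the gap to capacity}\label{sec:gap}

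Theorem \ref{thm:disp} cannot be iterated as it stands. Most sub-channels are nearly polarized, and for them its error term is larger than its main term. In this section we obtain inequalities without additive errors, and convert them into bounds on the block error probability of the scheme.

\subsection{Converse}

\begin{lemma}\label{lem:lower}
The inequality
\begin{equation}\label{eq:eig}
\sum_j\phi_a(H_j)\ge\rho'\sqrt\ell\,\phi_a(H)
\end{equation}
holds for every BMS channel and every kernel in each of the following cases:
\begin{enumerate}
\item[(i)] $\ell$ is sufficiently large, $a=\ell^{-0.06}$ and $\rho'=\kappa-\ell^{-0.02}$.
\item[(ii)] $\ell\ge2$, $a=1$ and $\rho'=3/\sqrt8$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
By Lemma \ref{lem:major} we may replace $H_j$ by $b_j$. Let $\Delta$ be the difference of two independent copies of $B_\ell$. Then
\[
\sum_j\phi_a(b_j)\ge\sum_jb_j(1-b_j)=\tfrac12\E|\Delta| .
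\]

(i) If $v\ge a/20$, apply \eqref{eq:g2} to the BEC. Since $\sqrt{\ell v}\ge c\ell^{0.47}$, the sum is at least $(\kappa-C\ell^{-0.03}\log\ell)\sqrt{\ell v}$, which suffices.

If $v<a/20$, use $\E\Delta^2=2\ell v$ and $\E\Delta^4\le2\ell v(1+6\ell v)$. H\"older's inequality gives
\[
\tfrac12\E|\Delta|\ge\frac{\ell v}{\sqrt{1+6\ell v}}\ge\kappa\sqrt\ell\,\frac v{\sqrt a}.
\]
The last step holds for large $\ell$ because $6\kappa^2<20$ and $\ell a\to\infty$.

(ii) By Fej\'er's identity,
\[
\E|\Delta|=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\big(1-2v(1-\cos\theta)\big)^\ell}{1-\cos\theta}\,d\theta .
\]
This is a concave function of $v\in[0,1/4]$. It vanishes at $0$ and equals $\ell\binom{2\ell}{\ell}4^{-\ell}$ at $1/4$. Hence \eqref{eq:eig} holds with the constant $2\sqrt\ell\binom{2\ell}\ell4^{-\ell}$, which increases with $\ell$ and equals $3/\sqrt8$ at $\ell=2$.
\end{IEEEproof}

\begin{theorem}\label{thm:conv}
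Fix $0<\epsilon<1/2$. Let either $\ell$ be sufficiently large and $\rho=\kappa-\ell^{-1/100}$, or $\ell\ge2$ and $\rho=1.06$. There are constants $c_1,C_0>0$, depending only on $\ell$ and $\epsilon$, with the following property. For every BMS channel and all $\lambda\ge0$ and $N_1\ge1$, every scheme with $P_e\le\epsilon$ satisfies
\[
I-R\ge c_1I(1-I)\frac{\rho^\lambda}{\sqrt N}-C_0N^{-5/8}.
\]
\end{theorem}

\begin{IEEEproof}
We first show that any code of any length $n$ with $P_e\le\epsilon$ satisfies
\begin{equation}\label{eq:short}
D\ge c_0\sqrt{nv}-C_0n^{3/8},
\end{equation}
where $c_0,C_0>0$ depend only on $\epsilon$. Fix $t$ with $\epsilon+2^{-t}<1/2$. By \eqref{eq:conv} and Chebyshev's inequality, $D+t\ge-\sqrt{2nV}$. This gives \eqref{eq:short} when $V\le n^{-1/4}$ or $n$ is bounded. Otherwise, the Berry--Esseen theorem and \eqref{eq:conv} give
\[
Q\big((D+t)/\sqrt{nV}\big)\le\epsilon+2^{-t}+O(n^{-1/8}).
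\]
For large $n$ the right hand side is bounded away from $1/2$. Hence $D+t\ge c_0\sqrt{nV}\ge c_0\sqrt{nv}$.

Take $a$ and $\rho'$ from the corresponding case of Lemma \ref{lem:lower}. In both cases $\rho<\rho'$ and $\rho\le\ell^{1/8}$. Choose $0<c_1\le c_0$ so small that
\begin{equation}\label{eq:c1}
(\rho'/\rho-1)\,c_0^2\sqrt a/c_1\ge\ell C_0 .
\end{equation}
We prove by induction on $\lambda$, for all channels at once, that
\begin{equation}\label{eq:ind}
D\ge X\sqrt N-C_0N^{3/8},\qquad\text{where } X=c_1\rho^\lambda\phi_a(H).
\end{equation}

If $X\le c_0\sqrt v$, then \eqref{eq:ind} follows from \eqref{eq:short}. This includes the case $\lambda=0$.

Otherwise $c_0\sqrt v<X\le c_1\rho^\lambda v/\sqrt a$, so $\sqrt v>c_0\sqrt a/(c_1\rho^\lambda)$. Since $\rho^\lambda\le N^{1/8}$,
\begin{equation}\label{eq:X}
X>c_0\sqrt v>(c_0^2\sqrt a/c_1)N^{-1/8}.
\end{equation}
By \eqref{eq:rec}, each component scheme has error probability at most $\epsilon$. The induction assumption and \eqref{eq:eig} then give
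\[
D\ge c_1\rho^{\lambda-1}\sqrt{N/\ell}\sum_j\phi_a(H_j)-\ell C_0N^{3/8}
\ge\frac{\rho'}\rho X\sqrt N-\ell C_0N^{3/8}\ge X\sqrt N,
\]
where the last step uses \eqref{eq:c1} and \eqref{eq:X}. This proves \eqref{eq:ind}. The theorem follows because $\phi_a(H)\ge I(1-I)$.
\end{IEEEproof}

\subsection{Achievable bound}

Define
\[
\Psi_0(W)=\sqrt V+\ell^{-0.02}v^{0.001},\qquad \Psi(W)=\Psi_0(W)+\ell^{-\ell}v^{1/\ell}.
\]
The second term of $\Psi_0$ absorbs the additive error in Lemma \ref{lem:good}(b). The last term of $\Psi$ is used to count the sub-channels that are not yet extremely polarized. A small power serves the same purpose in \cite{mhu}.

\begin{lemma}\label{lem:upper}
For sufficiently large $\ell$, every good kernel and every BMS channel,
\[
\sum_j\Psi(W_j)\le(\kappa+\ell^{-0.015})\sqrt\ell\,\Psi(W).
\]
\end{lemma}

\begin{IEEEproof}
We first consider $\Psi_0$. Suppose that $v>\ell^{-10}$. Lemma \ref{lem:good}(a) gives $\sum_jv_j^{0.001}\le2w+2$. By Lemma \ref{lem:good}(b) and $v\le V$,
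\[
\sum_j\Psi_0(W_j)\le(\kappa+2\ell^{-0.02}\log^2\ell)\sqrt{\ell V}+\ell^{0.47}.
\]
Here $\ell^{0.47}\le\sqrt\ell\cdot\ell^{-0.02}v^{0.001}$.

Suppose instead that $v\le\ell^{-10}$. Then $v_j\le2\ell^{-9}$, so $\sqrt{V_j}\le\ell^{-0.02}v_j^{0.001}$ by Lemma \ref{lem:basic}(b). By Lemma \ref{lem:good}(c),
\[
\sum_jv_j^{0.001}\le r(2\ell v)^{0.001}+\ell v^{0.001d/3}\le\tfrac12\sqrt\ell\,v^{0.001}.
\]
In both cases,
\[
\sum_j\Psi_0(W_j)\le(\kappa+2\ell^{-0.02}\log^2\ell)\sqrt\ell\,\Psi_0(W).
\]

It remains to bound the last term of $\Psi$. If $v>\ell^{-\ell}$, then
\[
\ell^{-\ell}\sum_jv_j^{1/\ell}\le\ell^{1-\ell}\le\sqrt v\le\Psi_0(W).
\]
If $v\le\ell^{-\ell}$, then Lemma \ref{lem:good}(c) gives
\[
\sum_jv_j^{1/\ell}\le2rv^{1/\ell}+\ell v^{2/\ell}\le(2r+1)v^{1/\ell}\le\sqrt\ell\,v^{1/\ell}.
\]
Adding these bounds proves the lemma.
\end{IEEEproof}

\begin{theorem}\label{thm:ach}
Fix $0<\epsilon<1/2$, a sufficiently large $\ell$, and a good kernel $A$. There is a constant $C_1$, depending only on $\ell$ and $\epsilon$, with the following property. For every BMS channel and all $\lambda\ge0$ and $N_1\ge1$, there is a scheme with the kernel $A$ at every node and with linear outer codes, such that $P_e\le\epsilon$ and
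\[
I-R\le C_1\frac{(\kappa+\ell^{-1/100})^\lambda}{\sqrt N}.
\]
\end{theorem}

\begin{IEEEproof}
In this proof constants may depend on $\ell$ and $\epsilon$. Let $\epsilon'=\epsilon\ell^{-\lambda}$. We claim that each sub-channel $\tilde W$ at depth $\lambda$ has a linear code of length $N_1$ with error probability at most $\epsilon'$ and back-off
\begin{equation}\label{eq:leaf}
\tilde D\le C(\lambda+1)^2\ell^{\lambda/\ell}\sqrt{N_1}\,\Psi(\tilde W).
\end{equation}

Suppose first that $\tilde v\le\epsilon'/(2N_1)$. If $\tilde H\le1/2$, use the code of rate one. Its error probability is at most $N_1\tilde H\le\epsilon'$, and $\tilde D\le0$. If $\tilde H>1/2$, use the code of rate zero. Then $\tilde D=N_1\tilde I\le2N_1\tilde v\le2\sqrt{N_1\tilde v}$.

Suppose now that $\tilde v>\epsilon'/(2N_1)$. Use \eqref{eq:ach} and Lemma \ref{lem:basic}(c) with $t=\log(2/\epsilon')\le C(\lambda+1)$. They give a code with
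\[
\tilde D\le C(\lambda+1)^2\Big(\sqrt{N_1\tilde V}+N_1^{1/4}\Big).
\]
The last term of $\Psi$ shows that $\Psi(\tilde W)\ge c\,\ell^{-\lambda/\ell}N_1^{-1/4}$. This proves \eqref{eq:leaf}.

By \eqref{eq:rec}, the resulting scheme has $P_e\le\epsilon$. Summing \eqref{eq:leaf} and applying Lemma \ref{lem:upper} $\lambda$ times gives
\[
D\le C(\lambda+1)^2\big[\ell^{1/\ell}(\kappa+\ell^{-0.015})\big]^\lambda\sqrt N\,\Psi(W).
\]
The function $\Psi$ is bounded, and the bracket is strictly smaller than $\kappa+\ell^{-1/100}$.
\end{IEEEproof}

\subsection{The scaling exponent}

Fix a BMS channel with $0<I<1$, and fix $0<\epsilon<1/2$. Consider sequences of polar codes ($N_1=1$) with $\ell\times\ell$ kernels and depth $\lambda\to\infty$, whose SC block error probability is at most $\epsilon$. The kernels may vary with the node and with $\lambda$. Let $\mu_\ell$ be the infimum of the numbers $\mu>0$ for which some such sequence has $I-R\le N^{-1/\mu+o(1)}$.

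\begin{corollary}\label{cor:mu}
Under these assumptions, $\mu_\ell>2$ for every $\ell\ge2$. For sufficiently large $\ell$,
\begin{equation}\label{eq:mu}
\frac12-\log_\ell(\kappa+\ell^{-1/100})\le\frac1{\mu_\ell}\le\frac12-\log_\ell(\kappa-\ell^{-1/100}),
\end{equation}
and any one good kernel achieves the lower bound for all channels. As $\alpha\to0$,
\[
\min\{\ell:\mu_\ell\le2+\alpha\}=(1+o(1))\,\kappa^{2+4/\alpha}.
\]
\end{corollary}

\begin{IEEEproof}
For $N_1=1$ we have $\rho^\lambda/\sqrt N=N^{-1/2+\log_\ell\rho}$. Theorem \ref{thm:conv} with $\rho=1.06$ gives the first claim, and Theorems \ref{thm:conv} and \ref{thm:ach} give \eqref{eq:mu}.

By the first claim, the minimizing $\ell$ tends to infinity as $\alpha\to0$. Write $1/\mu_\ell=1/2-\log_\ell\kappa_\ell$. Then $\mu_\ell\le2+\alpha$ is equivalent to
\[
\frac{\ln\kappa}{\ln\kappa_\ell}\,\ln\ell\ge\Big(2+\frac4\alpha\Big)\ln\kappa .
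\]
By \eqref{eq:mu}, the left hand side is $\ln\ell+o(1)$.
\end{IEEEproof}

\section{Comparison with known kernels}\label{sec:comp}

Table \ref{tab} lists the main term of \eqref{eq:mu} next to the scaling exponents reported for explicit kernels over the BEC in \cite{fv,yfv}. The error terms in our proofs are far too large to apply at these sizes, so the table is an illustration and not a proved bound. With the same reservation, the main term calls for $\ell\approx120$ to reach $\mu=2.5$, and for $\ell\approx38{,}000$ to reach $\mu=2.2$.

\begin{table}[h]
\caption{The asymptotic formula and explicit kernels over the BEC}\label{tab}
\centering
\begin{tabular}{lccc}
$\ell$ & 16 & 32 & 64\\ \hline
$(1/2-\log_\ell\kappa)^{-1}$ & 3.06 & 2.76 & 2.60\\
Reported in \cite{fv,yfv} & 3.36 & 3.12 & 2.87
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

For large binary kernels and successive decoding over a BMS channel with $0<I<1$, each polarization step multiplies the least gap to capacity by a factor approaching $\kappa$. This determines the least dispersion of the concatenated scheme, the best scaling exponent of polar codes, and the kernel size needed to approach exponent two. A single random kernel is asymptotically optimal for all these channels. The converse does not address list decoding, joint maximum-likelihood decoding, or non-binary sub-channels. We also give no explicit family of good kernels, and no efficient decoder for long outer codes.

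\appendices

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}

(a) Given $S$, at most two noise values have probability below $2^{-u}$, which gives the tail bound. The other two bounds follow by averaging $4p(1-p)\le h_2(p)$ and $(1-2p)^2\le2(1-h_2(p))$, with Jensen's inequality for $Z$.

(b) Let $p\le1/2$ and $\bar p=1-p$. The function $p\log(1/p)-\bar p\log(1/\bar p)$ is concave on $[0,1/2]$ and vanishes at both ends, so it is nonnegative. Also $1/(2p)\ge2\bar p\ge1$. Hence
\[
\E[h^2-h\,|\,S]=p\log\frac1p\,\log\frac1{2p}-\bar p\log\frac1{\bar p}\,\log(2\bar p)\ge0 .
\]
Thus $V\ge H-H^2$.

For the upper bound, the case $v=0$ is trivial. If $0<H\le1/2$, take $u=2\log(2/H)$. By (a),
\[
V\le uH+\E[h^2;\,h>u]\le CH\log(2/H).
\]
If $H>1/2$, note that $\E[(1-h)^2|S]$ is a bounded function of $p$ that is $O((1-2p)^2)$ near $p=1/2$. So $V\le C\chi\le CI$.

(c) Replace each summand by its minimum with $u=t+\log n+2$. By (a), this changes the sum with probability at most $2^{-t-1}$ and changes its mean by $O(1)$. It does not increase the variance. Now apply Bernstein's inequality.
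\hfill\IEEEQED

\section{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}

Let $\sigma=\sqrt{\ell V}$. Apply Lemma \ref{lem:basic}(c) with $t=\log^2\ell$. It gives $g_j(1-g_j)\le2^{-\log^2\ell}$ outside a window $|j-\ell H|\le w_0$, where $w_0=C(\sigma\log\ell+\log^4\ell)$ and $C\ge1$. The indices outside the window contribute $O(1)$ to the sum in \eqref{eq:g1}.

If $V\le\ell^{-1/8}$, then both that sum and $\kappa\sigma$ are $O(w_0)=O(\ell^{0.44})$.

If $V>\ell^{-1/8}$, then $\ell v\ge c\ell^{7/8}/\log\ell$ by Lemma \ref{lem:basic}(b), so the window lies inside $[1,\ell]$. The Berry--Esseen theorem gives
\[
\Big|g_j-Q\Big(\frac{j-\ell H}\sigma\Big)\Big|\le\frac{C}{\sqrt\ell\,V^{3/2}}+\frac1\sigma=O(\ell^{-5/16}).
\]
We will use
\begin{equation}\label{eq:holder}
\big|\sqrt{y(1-y)}-\sqrt{y'(1-y')}\big|\le\sqrt{|y-y'|},\qquad y,y'\in[0,1].
\end{equation}
By \eqref{eq:holder}, replacing $g_j$ by its Gaussian approximation changes the sum over the window by $O(w_0\ell^{-5/32})=O(\ell^{0.44})$. The function $\sqrt{Q(z)Q(-z)}$ is unimodal and has Gaussian tails, so the resulting Riemann sum is $\kappa\sigma+O(1)$. This proves \eqref{eq:g1}.

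Inequality \eqref{eq:g2} follows by applying $\phi_a(y)\ge\sqrt{y(1-y)}-\sqrt a$ inside the window and $\phi_a\ge0$ outside it.
\hfill\IEEEQED

\section{Proof of Lemma \ref{lem:good}}\label{app:good}

We begin by placing $W$ between two channels with few states. These are the degrading and upgrading operations of \cite{tv}; a quadratic rate of approximation is also obtained in \cite{kt}.

Assume $p\le1/2$, and let $\pi_k=k^2/(2q^2)$ for $0\le k\le q$. Let $S''$ be the index $k$ of the first interval $[\pi_k,\pi_{k+1}]$ containing $p$. Given $S$, draw $S'\in\{k,k+1\}$ so that $\E[\pi_{S'}|S]=p$. Then draw $\xi$ with $P(\xi=1|S',S)=\pi_{S'}$. The pair $(S,\xi)$ keeps its law, and $S$ is independent of $\xi$ given $S'$. Quantities that belong to the channels $(S',\xi)$ and $(S'',\xi)$ are marked by one and two primes, respectively.

The $\chi^2$-divergence of the Bernoulli law at either end of $[\pi_k,\pi_{k+1}]$ from the law at its midpoint is at most
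\[
\Big(\frac{2k+1}{4q^2}\Big)^2\Big/\frac{(2k+1)^2}{16q^2}=q^{-2}.
\]
Consequently,
\begin{equation}\label{eq:quant}
H'\le H\le H'',\qquad H''-H'=I(\xi;S'|S'')\le2q^{-2}.
\end{equation}

Let $s'=s(\bS',\bxi)$ and $s''=s(\bS'',\bxi)$. Given its joint type, each of the pairs $(\bS',\bxi)$ and $(\bS'',\bxi)$ is uniformly distributed, so (G1) and (G2) apply to it. The difference $\Sigma'_\ell-s'$ is minus the logarithm of the conditional probability of the joint type given $\bS'$, and likewise with two primes. Hence
\begin{equation}\label{eq:s}
s'\le\Sigma_\ell',\qquad s''\le\Sigma_\ell'',\qquad \E(\Sigma'_\ell-s')\le\log K,\qquad P(\Sigma'_\ell-s'>m)\le1/K .
\end{equation}

\emph{Proof of (a).} Given $\bS''$ and $T^{j-1}$, guess $\bxi$ to be a solution of $A_{[j-1]}\be=T^{j-1}$ that minimizes $s(\bS'',\be)$. By (G1) and \eqref{eq:s}, the guess is wrong with probability at most $P(\Sigma''_\ell>j-m-2)+1/K$. A correct guess determines $T_j$. Fano's inequality and $h_2(y)\le2\sqrt y$ give
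\begin{equation}\label{eq:tail}
H_j\le2\sqrt{P(\Sigma''_\ell>j-m-2)+1/K}.
\end{equation}

Next let $\cE_j=\{s'\ge j+m\}$ and $e_j=P(\cE_j)$. Fix a joint type in $\cE_j$. Conditionally on this type, (G2) and the chain rule show that $T_j$ has entropy at least $1-1/K$ given $(\bS',T^{j-1})$. Adding $\bS$ to the conditioning does not change this entropy, and removing $\bS'$ and the type can only increase it. So, whenever $e_j>0$,
\begin{equation}\label{eq:unif}
H(T_j\,|\,\bS,T^{j-1})\ge1-1/K\quad\text{under the law conditioned on }\cE_j .
\end{equation}
Cross-entropy is at least entropy, and therefore
\begin{equation}\label{eq:head}
H_j\ge\E[h_j;\cE_j]\ge e_j-1/K .
\end{equation}
Together with \eqref{eq:s}, this gives
\begin{equation}\label{eq:head2}
I_j\le P(\Sigma_\ell'<j+2m)+2/K .
\end{equation}

By \eqref{eq:quant}, the means of $\Sigma'_\ell$ and $\Sigma''_\ell$ are within $2\ell^{1/3}$ of $\ell H$. By \eqref{eq:quant} and Lemma \ref{lem:basic}(b), $V'$ and $V''$ are at most $C(v+\ell^{-2/3})\log\ell$. Apply Lemma \ref{lem:basic}(c) with $t=\log^2\ell$. The probability in \eqref{eq:tail} is at most $2^{-\log^2\ell}$ for $j>\ell H+w$, and so is the probability in \eqref{eq:head2} for $j<\ell H-w$. Since $v_j\le\min(H_j,I_j)$, part (a) follows.

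\emph{Proof of (b).} We first compare $e_j$ with $g_j$. We have
\[
\E\,2^{\Sigma'_\ell-\Sigma_\ell}=\E\,\frac{P(\bxi|\bS)}{P(\bxi|\bS')}\le1,
\]
so $\E(\Sigma_\ell'-\Sigma_\ell)^+\le2$. With \eqref{eq:quant} and \eqref{eq:s}, this yields $\E|\lfloor s'\rfloor-m-\Sigma_\ell|=O(m)$. Since $e_j=\int_{j-1}^jP(\lfloor s'\rfloor-m>u)\,du$,
\begin{equation}\label{eq:eg}
\sum_j|e_j-g_j|=O(m).
\end{equation}
Let $\delta_j=H_j-e_j+1/K$, which is nonnegative by \eqref{eq:head}. Since $s'\le\ell$, we have $\sum_je_j\ge\E\lfloor s'\rfloor-m\ge\ell H-O(m)$. Hence
\begin{equation}\label{eq:dsum}
\sum_j\delta_j=O(m).
\end{equation}

We next show that $Y_j=h_j-\mathbf 1_{\cE_j}$ is small. By \eqref{eq:head} and $h_j\ge0$,
\[
\E[h_j;\cE_j^c]\le\delta_j,\qquad \E[h_j-1;\cE_j]\le\delta_j .
\]
The variable $2^{1-h_j}=2P(T_j|\bS,T^{j-1})$ lies in $[0,2]$. Its mean would be exactly one if $T_j$ were replaced by an independent uniform bit. So \eqref{eq:unif} and Pinsker's inequality give
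\[
\E[2^{1-h_j}-1;\cE_j]\le2K^{-1/2}.
\]
On $\cE_j$ we use $2^{-y}-1+y\ln2\ge c\min(y^2,1)$ with $y=h_j-1$. On $\cE_j^c$ we use $\min(h_j^2,1)\le h_j$. The result is
\[
\E\min(Y_j^2,1)\le C(\delta_j+K^{-1/2}).
\]
By Lemma \ref{lem:basic}(a), $\E Y_j^4\le C$. The Cauchy--Schwarz inequality on the event $|Y_j|>1$ then gives $\E Y_j^2\le C(\delta_j+K^{-1/2})^{1/2}$. By the triangle inequality for standard deviations and \eqref{eq:holder},
\[
\sqrt{V_j}\le\sqrt{g_j(1-g_j)}+|e_j-g_j|^{1/2}+C(\delta_j+K^{-1/2})^{1/4}.
\]

Sum this over $|j-\ell H|\le w$. By H\"older's inequality, \eqref{eq:eg} and \eqref{eq:dsum}, the last two terms contribute
\[
O(w^{1/2}m^{1/2}+w^{3/4}m^{1/4})=O(\ell^{11/24}\log^2\ell)=O(\ell^{0.46}).
\]
The first term is bounded by \eqref{eq:g1}. The remaining indices contribute $O(1)$, by part (a) and Lemma \ref{lem:basic}(b).

\emph{Proof of (c).} This is the usual estimate for nearly polarized channels; compare \cite{gry,wd}. Either $H\le2v$ or $I\le2v$. Since $\sum_jH_j=\ell H$ and $\sum_jI_j=\ell I$, we have $v_j\le2\ell v$ in both cases. Below, $|\be|$ is the Hamming weight.

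Suppose that $H\le2v$, and let $\be$ range over the null space of $A_{[r]}$. For $j>r$,
\[
H_j\le H(\bxi|\bS,T^r)\le2\,\E\log\sum_{\be}\sqrt{\frac{P(\bxi\oplus\be|\bS)}{P(\bxi|\bS)}}\le2\log\sum_{\be}Z^{|\be|}\le3\sum_{i>d}(\ell Z)^i,
\]
by Jensen's inequality and (G3).

Suppose that $I\le2v$, and let $\be$ range over the row space of $A_{[\ell-r]}$. For $j\le\ell-r$,
\begin{align*}
I_j&\le\ell-r-H(T^{\ell-r}|\bS)\le\log\E\Big[2^{\ell-r}\sum_{\mathbf u}P(T^{\ell-r}=\mathbf u|\bS)^2\Big]\\
&=\log\sum_{\be}\chi^{|\be|}\le3\sum_{i>d}(\ell\chi)^i,
\end{align*}
by Jensen's inequality, Parseval's identity and (G3).

By Lemma \ref{lem:basic}(a) and $\ell\le v^{-1/10}$, the ratio of the relevant geometric series is at most $v^{0.35}$. So for large $\ell$ either bound is at most $v^{d/3}$.
\hfill\IEEEQED

\end{document}
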